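# SEINT Revisited: A Short Proof of the Metric Property Driven by One Lipschitz Estimate

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main theorem of Lin, Xue, Yu, Xu and Meng (2026): their SE(p)-Invariant Transport (SEINT) distance satisfies the three metric axioms on isometry classes of measured Banach spaces. The proof uses one family of reference measures and one Lipschitz estimate, and applies to measures with or without atoms, on bounded or unbounded supports. It also evaluates the distance. With the unrestricted supremum in its definition, SEINT equals $0$ on isometric pairs and $+\infty$ on all others. The three axioms therefore hold as stated, but "metric" must be understood to allow the value $+\infty$.

## 1 Introduction

Optimal transport compares probability measures through couplings. When the measures represent shapes, the comparison should ignore isometries, and the delicate point is to prove that it ignores nothing else. Three strategies for building such distances are relevant here.

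The first strategy compares *pairwise distances*, as in the Gromov–Wasserstein distance (Mémoli, 2011; Sturm, 2023). It rests on the fact that a coupling without distortion is the graph of an isometry (Sturm, 2023, Lemma 1.10; Nakajima, 2022, Lemma 7.2). We use this fact and include its short proof.

The second strategy compares *Lipschitz functions*, as in the observable distance of Gromov (1999). Nakajima (2022) expressed that distance through couplings and thereby simplified the proof of its nondegeneracy. From this line of work we take the principle that a coupling which matches Lipschitz functions must preserve distances.

The third strategy compares *integrals against the distance kernel*. Maria et al. (2019) studied this integral operator and observed that its outputs are Lipschitz. SEINT (Lin et al., 2026) applies the operator to weights obtained by transporting the norm to a reference measure on the line.

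The only earlier proof of the metric property of SEINT that we know is Appendix B of Lin et al. (2026). It successively matches the laws of the norms, the norms themselves, and the pairwise distances. The last two steps cancel the mass of a single point, so as written they require atoms. The converse and the triangle inequality are then treated by gluing couplings. We keep one device from that proof, namely adding an indicator function to the norm to obtain a reference. Table 1 compares the two arguments.

**Table 1:** Ingredients of the two proofs.

| Ingredient | Lin et al. (2026) | This paper |
|---|---|---|
| Types of test reference | five | one |
| Preliminary matching of norms | two steps | none |
| Attainment of the infimum over couplings | used | not used |
| Gluing lemma and its one-dimensional corollary | used | not used |
| Triangle inequality | separate argument | immediate |

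We make three contributions:

1) **One Rigidity Lemma:** Every coupling of finite SEINT cost is the graph of a measure-preserving isometry.

2) **Exact Evaluation:** SEINT takes only the values $0$ and $+\infty$, and all three axioms follow together.

3) **Two Extensions:** Separately from the main proof, we treat spaces outside the original base-point assumption, and we show that bounded references already detect isometry.

## 2 Proposed Argument

### 2.1 Setting and Brief Principle

A *measured Banach space* $(X,\|\cdot\|_X,\mu_X)$ is a separable Banach space with a Borel probability measure. As in Lin et al. (2026), the measure is centered; in particular $m_X:=\int\|x\|_X\,d\mu_X<\infty$. We write $d_X$ for the induced metric, $S_X$ for the support of $\mu_X$, and $\Pi(\cdot,\cdot)$ for a set of couplings.

An *isomorphism* is a bijective isometry $T:S_X\to S_Y$ with $T_\#\mu_X=\mu_Y$. The spaces are *isometric* if one exists. This is the notion used in the original proof. Section 2.1 of Lin et al. makes the standing assumption that isomorphisms respect the base point $0$. In the form in which their proof uses it, this reads

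$$\|Tx\|_Y=\|x\|_X\qquad(x\in S_X).\tag{H}$$

We adopt the same assumption. Section 3 explains why it is needed.

The principle of the proof is as follows. A reference can put a large weight $t$ on a small ball around $a\in X$, which produces a feature close to $t\,d_X(a,\cdot)$. Every feature on $Y$ arising from the same reference is $(t+O(1))$-Lipschitz. If the two features stay within a bounded distance as $t\to\infty$, then distances in $X$ cannot exceed the corresponding distances in $Y$.

### 2.2 The PTD and DcPTD Features

The definitions below are those of Lin et al. (2026), in shorter notation. A *reference* is a probability measure $\mu_Z$ on $\mathbb R$ with finite first moment. Let $\Pi^*_{X,Z}$ be the nonempty set of *optimal plans*, that is, the minimizers of $\int\big|\|x\|_X-z\big|\,d\gamma$ over $\gamma\in\Pi(\mu_X,\mu_Z)$.

**Definition 1 (PTD and DcPTD).** *For $\gamma\in\Pi^*_{X,Z}$, the polar transport discrepancy and its distance-convoluted version are*

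$$\zeta_\gamma(x):=\int\big|\|x\|_X-z\big|\,\gamma(dz\mid x),\qquad \phi_\gamma(x):=\int d_X(x,x')\,\zeta_\gamma(x')\,d\mu_X(x').\tag{1}$$

### 2.3 The SEINT Metric

Fix $\pi\in\Pi(\mu_X,\mu_Y)$. A *partner* of $\gamma\in\Pi^*_{X,Z}$ is a plan $\eta\in\Pi^*_{Y,Z}$, with the same reference, that minimizes

$$\int|\zeta_\gamma(x)-\zeta_\eta(y)|\,d\pi(x,y).\tag{2}$$

Partners of plans on $Y$ are defined symmetrically. A pair $(\gamma,\eta)$ of optimal plans is *admissible* if one member is a partner of the other. These are the pairs specified by equations 5 and 6 of Lin et al.

**Definition 2 (SEINT).** *For $1\le p<\infty$, set*

$$C(\pi):=\sup_{(\gamma,\eta)\text{ admissible}}\|\phi_\gamma(x)-\phi_\eta(y)\|_{L^p(\pi)},\qquad \mathcal L_{\rm SEINT}(X,Y):=\inf_{\pi\in\Pi(\mu_X,\mu_Y)}C(\pi).\tag{3}$$

**Remark 1.** The original definition presupposes that partners exist and that features are finite. We need neither hypothesis.

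- If (2) has no minimizer, any optimal plan may serve as a partner. If it has several, the proof of Theorem 1 also works with any rule for choosing among them.
- If features are infinite, we put $|\infty-\infty|=0$. Alternatively, one may require finite second moments of all measures and references. Every feature is then finite, and the proofs are unchanged.

**Theorem 1 (Metric Property; items 1–3 are Theorem 1 of Lin et al., 2026).** *For measured Banach spaces $X,Y,W$ as in Section 2.1:*

1) ***Identity of Indiscernibles:*** *$\mathcal L_{\rm SEINT}(X,Y)\ge0$, with equality exactly when $X$ and $Y$ are isometric.*

2) ***Symmetry:*** $\mathcal L_{\rm SEINT}(X,Y)=\mathcal L_{\rm SEINT}(Y,X)$.

3) ***Triangle Inequality:*** $\mathcal L_{\rm SEINT}(X,Y)\le\mathcal L_{\rm SEINT}(X,W)+\mathcal L_{\rm SEINT}(Y,W)$.

*More precisely,*

$$\mathcal L_{\rm SEINT}(X,Y)=\begin{cases}0&\text{if }X\text{ and }Y\text{ are isometric},\\+\infty&\text{otherwise.}\end{cases}\tag{4}$$

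Appendix A contains the proof. After recentering, a Euclidean rigid motion is a norm-preserving isomorphism, so (4) also recovers the invariance statement of Lin et al.

**Corollary 1 (Rigid Invariance).** *If $X$ is Euclidean, applying a rigid motion to $\mu_X$ and recentering leaves $\mathcal L_{\rm SEINT}(X,Y)$ unchanged.*

## 3 Examples

Both examples use Dirac references. For these the plans are unique and the features are finite, so the conventions of Remark 1 play no role.

**Infinite Values Are Unavoidable.** Let $\mu_X$ and $\mu_Y$ be uniform on $\{\pm1\}$ and $\{\pm2\}$ in $\mathbb R$. The reference $\delta_t$, with $t\ge2$, gives $\phi_\gamma=t-1$ and $\phi_\eta=2(t-2)$ on the supports. Hence $C(\pi)\ge|t-3|$ for all $\pi$ and all $t\ge2$, so the distance is infinite.

**The Role of the Base Point.** In Hilbert spaces (H) is automatic. Centering gives

$$\|x\|^2=\iint\langle x-x',x-x''\rangle\,d\mu(x')\,d\mu(x''),$$

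and pairwise distances determine the integrand.

In Banach spaces it is not automatic. Let $\mu_X$ be uniform on the three points $e_i-\frac13(1,1,1)$ of $\ell_\infty^3$. Let $\mu_Y$ be uniform on the vertices of a centered Euclidean equilateral triangle of side $1$. The supports are isometric, but the norms are $2/3$ and $1/\sqrt3$. The reference $\delta_{2/3}$ gives $\mathcal L_{\rm SEINT}\ge\frac23\big(\frac23-\frac1{\sqrt3}\big)>0$.

Item 1 therefore requires either assuming (H) or including norm preservation in the meaning of "isometric". Proposition 1 in Appendix B shows that the three axioms hold under the second reading as well.

## 4 Conclusion

The metric axioms for SEINT follow from the fact that the Lipschitz constant of a feature is at most the transport cost of its plan. The same fact shows that the unrestricted distance records only whether two spaces are isometric. The finite values computed by Lin et al. come from bounded families of references, to which (4) does not apply. Proposition 2 proves identity of indiscernibles for suitable bounded families. We make no claim about their triangle inequality, which is a separate statement from Theorem 1.

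## A Proof of Theorem 1

We begin with the rigidity lemma, which does not use (H).

**Lemma 1 (Rigidity).** *If $C(\pi)<\infty$, then $\operatorname{supp}\pi$ is the graph of an isomorphism.*

*Proof.* Fix $(a,b),(a',b')\in\operatorname{supp}\pi$ and $\varepsilon>0$. The open ball $B$ of radius $\varepsilon$ around $a$ has positive measure. Put

$$f:=\frac{\mathbf 1_B}{\mu_X(B)},\qquad u(x):=\int d_X(x,x')f(x')\,d\mu_X(x').$$

Then $u$ is continuous and $|u-d_X(a,\cdot)|\le\varepsilon$.

For $t>0$, let $\gamma_t$ be the plan that sends $x$ to $z=\|x\|_X+tf(x)$, and take the law of $z$ as the reference. This plan has cost $t$. It is optimal, because the means of $z$ and $\|x\|_X$ differ by $t$. By (1), $\zeta_{\gamma_t}=tf$ and $\phi_{\gamma_t}=tu$.

Let $\eta_t$ be a partner of $\gamma_t$, and put $v_t:=\phi_{\eta_t}/t$. We have

$$\int\zeta_{\eta_t}\,d\mu_Y\le\int(\|y\|_Y+|z|)\,d\eta_t=m_Y+m_X+t.$$

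Applying the triangle inequality for $d_Y$ in (1) therefore gives

$$v_t(y')\le v_t(y)+\Big(1+\frac{m_X+m_Y}{t}\Big)d_Y(y,y')\qquad(y,y'\in Y).\tag{5}$$

On the other hand, $\|u(x)-v_t(y)\|_{L^p(\pi)}\le C(\pi)/t$. So along some sequence $t\to\infty$, we have $v_t(y)\to u(x)$ for all $(x,y)$ in a set $G\subseteq\operatorname{supp}\pi$ of full $\pi$-measure. Passing to the limit in (5),

$$u(x')-u(x)\le d_Y(y,y')\qquad\text{for all }(x,y),(x',y')\in G.\tag{6}$$

Since $G$ is dense in $\operatorname{supp}\pi$, continuity extends (6) to $(a,b),(a',b')$. Hence $d_X(a,a')-2\varepsilon\le d_Y(b,b')$. Letting $\varepsilon\to0$, and then exchanging $X$ and $Y$, we obtain

$$d_X(a,a')=d_Y(b,b').$$

Both coordinate projections thus preserve distances on $\operatorname{supp}\pi$, equipped with the complete metric $\max(d_X,d_Y)$. Their images are closed subsets of $S_X$ and $S_Y$ of full measure, so they equal $S_X$ and $S_Y$. Therefore $\operatorname{supp}\pi$ is the graph of a bijective isometry $T:S_X\to S_Y$. Since $\pi$ is a coupling, $T_\#\mu_X=\mu_Y$. $\square$

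### A.1 Proof of Identity of Indiscernibles

If $X$ and $Y$ are not isometric, Lemma 1 gives $C(\pi)=\infty$ for every $\pi$.

Conversely, let $T$ be an isomorphism and $\pi=(\mathrm{id},T)_\#\mu_X$. Consider an admissible pair $(\gamma,\eta)$. By symmetry we may suppose that $\eta$ is a partner of $\gamma$.

By (H), pushing forward under $(x,z)\mapsto(Tx,z)$ is a cost-preserving bijection from $\Pi(\mu_X,\mu_Z)$ to $\Pi(\mu_Y,\mu_Z)$. It takes $\gamma$ to an optimal plan with PTD $\zeta_\gamma\circ T^{-1}$, for which (2) vanishes. So (2) also vanishes for the minimizer $\eta$, that is, $\zeta_\eta\circ T=\zeta_\gamma$ almost everywhere. For $x\in S_X$ it follows that

$$\phi_\eta(Tx)=\int d_Y(Tx,Tx')\,\zeta_\eta(Tx')\,d\mu_X(x')=\phi_\gamma(x).$$

Thus $C(\pi)=0$. This proves (4) and item 1.

### A.2 Proof of Symmetry and Triangle Inequality

Being isometric is an equivalence relation, so (4) is symmetric. If the right side of item 3 is finite, then $X$ and $Y$ are both isometric to $W$, and the left side is $0$. This completes the proof of Theorem 1. $\square$

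## B Extensions of the Theorem

The results in this appendix go beyond Theorem 1 and are not used in its proof.

### B.1 Removing the Base-Point Assumption

**Proposition 1.** *Without assumption (H), items 1–3 hold for (3) if "isometric" means that a norm-preserving isomorphism exists.*

*Proof.* Let $C(\pi)<\infty$. Lemma 1 identifies the two supports with a single space $(S,d,\mu)$, on which $\pi$ is the diagonal coupling. The two norms become integrable $1$-Lipschitz functions $r$ and $s$. Parts 1 and 2 use only these properties and the finiteness of the cost. They therefore also apply to the pair $(s,r)$ and, after reflecting all references, to $(-s,-r)$.

**Part 1.** *If $a\in S$ and $s(a)<c$, then $\mu(s>c)\le\mu(r>c)$. The inequality is strict if also $r(a)>c$.*

Suppose this fails. Take $B,f,u$ as in Lemma 1, with $\varepsilon<c-s(a)$. Send $x$ to $r(x)+tf(x)/\delta$ with probability $\delta$, and to $r(x)$ otherwise. As before, this plan is optimal and has PTD $tf$.

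We can arrange that its reference satisfies $\mu_Z((c,\infty))\le\mu(s>c)$ for every $t$. If $\mu(s>c)>\mu(r>c)$, let $\delta$ be the difference. If the two are equal and $r(a)>c$, take $\delta=1$ and shrink $\varepsilon$ until $r>c$ on $B$.

A partner $\eta_t$ then gives no mass to $\{s\le c<z\}$. Otherwise, by comparison of the marginals, it would also charge $\{z\le c<s\}$. Exchanging destinations between equal masses from these two sets would strictly lower its cost. (This is a standard property of transport on the line; see Di Marino and Louet, 2017.) Consequently,

$$\int_{\{s\le c\}}\zeta_{\eta_t}\,d\mu\le\int\big[(c-s)^++(c-r)^+\big]d\mu=O(1).$$

Comparison of means gives $\int\zeta_{\eta_t}\,d\mu\ge t-O(1)$. Since $d(a,\cdot)\ge c-s(a)$ on $\{s>c\}$, the functions $v_t=\phi_{\eta_t}/t$ satisfy

$$\liminf_{t\to\infty}v_t(a)\ge c-s(a)>\varepsilon.$$

But, as in Lemma 1, the $v_t$ with $t\ge1$ are uniformly Lipschitz and converge to $u$ in $L^p(\mu)$. They therefore converge at every point of the support. So $v_t(a)\to u(a)\le\varepsilon$, a contradiction.

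**Part 2.** *Either $r=s$, or both functions are constant.*

By symmetry, suppose $s(a)<r(a)$, and let $s(a)<c<r(a)$. Part 1 gives $\mu(s>c)<\mu(r>c)$. Part 1 with the roles exchanged then rules out any point where $r<c$. Letting $c\uparrow r(a)$ shows that $a$ minimizes $r$. The same argument for $(-s,-r)$ shows that $a$ maximizes $s$. Hence $s<r$ everywhere, so every point minimizes $r$ and maximizes $s$.

**Part 3.** Suppose $r\equiv\alpha$ and $s\equiv\beta\ne\alpha$. The substitution $z=\alpha+(\beta-\alpha)z'$ identifies the admissible pairs with those for the constants $0$ and $1$, scaling all features by $|\alpha-\beta|$. Thus $C(\pi)=\kappa|\alpha-\beta|$, where $\kappa\in[0,\infty]$ depends only on the isomorphism class of $(S,d,\mu)$. The reference $z'=0$ gives $\kappa\ge\iint d\,d\mu\,d\mu$. This is positive, since a centered one-point support would force $\alpha=\beta=0$.

Together with Appendix A.1, this determines $\mathcal L_{\rm SEINT}(X,Y)$. It equals:

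- $0$, if there is a norm-preserving isomorphism;
- $\kappa|\alpha-\beta|$, if there is an isomorphism and the supports lie on spheres about $0$ of radii $\alpha\ne\beta$;
- $+\infty$, otherwise.

Items 1 and 2 follow. For item 3, suppose both terms on the right are finite. If one is zero, the other equals the left side. If neither is zero, the three spaces are isomorphic and lie on spheres, and item 3 reduces to the triangle inequality for their radii. $\square$

### B.2 Bounded References

Identity of indiscernibles does not depend on letting the references grow.

**Proposition 2.** *Assume (H) and fix $\tau>0$. Restrict the supremum in (3) to any family of admissible pairs that includes, each with a partner, the plans $z=\|x\|_X+\tau\mathbf 1_B(x)$, where $B$ is an open ball or is empty, and the analogous plans on $Y$. Then item 1 still holds.*

For example, if the norms on both supports are at most $M-\tau$, one may keep only references supported in $[0,M]$. The resulting value is finite.

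*Proof.* Isometric spaces still have distance zero. Conversely, let couplings $\pi_n$ have restricted costs $c_n\to0$. By Prokhorov's theorem we may assume that they converge weakly to a coupling $\pi$.

Let $w$ be the $1$-Wasserstein distance between the laws of the two norms. If $w>0$, then one of the two centered measures, say $\mu_Y$, is not a point mass, so $D:=\iint d_Y\,d\mu_Y\,d\mu_Y>0$. For $B=\emptyset$, the feature on $X$ vanishes, while a partner's PTD has integral $w$. Since $\int d_Y(y,y')\,d\mu_Y(y)\ge D/2$ for every $y'$, we get $c_n\ge wD/2$, a contradiction. Hence $w=0$.

Now take $B$ and $u$ as in Lemma 1, and put $t=\tau\mu_X(B)$. Because the norms have the same law, every partner of $\gamma_t$ has cost exactly $t$, so its feature is $t$-Lipschitz. Therefore

$$\iint\big(u(x')-u(x)-d_Y(y,y')\big)^+\,d\pi_n(x,y)\,d\pi_n(x',y')\le\frac{2c_n}{t}.$$

The integrand is continuous and nonnegative, so its integral against $\pi\otimes\pi$ is zero. Thus the inequality in (6) holds throughout $\operatorname{supp}\pi$, and the rest of the proof of Lemma 1 produces an isomorphism. $\square$
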